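# TOTAL LOSS OF RETENTION: HOW RELU NETWORKS REACH THE OPTIMAL FUNCTION AND THEN LEAVE IT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The *retention gap* is the possibility that training occupies the features of a minimum-norm interpolant and later leaves them. We show that this failure can be arbitrarily large, even after training has come arbitrarily close to the whole optimal function. Take any linearly independent inputs labelled by one ReLU neuron, with no input on its kink, and any polygonal path of such interpolating neurons starting at the teacher. We add a few coordinates and correctly labelled examples so that the teacher is the unique minimum-norm interpolant. Gradient flow on a two-layer ReLU network from small random initialisation then approaches the teacher and stays near it for an arbitrarily long time. Afterwards it follows the prescribed path and converges to zero loss, with a norm that exceeds the minimum by any prescribed factor. Six added examples suffice to prescribe the endpoint. The result holds for every Clarke solution and every width $m\ge2$, with probability tending to one exponentially in $m$. A network of width one always retains the teacher. We also obtain overfitting without label noise: on independent samples, early stopping and norm minimisation recover the teacher, while training to interpolation has arbitrarily large risk for sample sizes up to the input dimension.

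## 1 INTRODUCTION

If training has already found the right function, can further training lose it? Accounts of implicit bias at small initialisation explain how neurons acquire useful directions (Maennel et al., 2018), and in solvable regression problems the rest of training completes the fit (Boursier et al., 2022; Chistikov et al., 2023). Anonymous (2027) observed that this last step needs its own argument. That paper separates *capture* of optimal features, their *retention*, and the *persistence* of any displacement until interpolation. On a four-point dataset it certifies a local loss of retention, starting from an assumed family of states. Entrance from random initialisation and persistence are left open.

A local exit leaves room for an approximate theory. If the displacement after capture were always modest, capture would still explain small norm and good generalisation. We test this possibility in its most favourable setting. The labels are noiseless and come from one neuron. That neuron is the unique minimum-norm interpolant, and the network has already approximated it uniformly.

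We find that these conditions do not constrain which interpolating neuron training selects. The cause is a small second group of units, which appears long after the teacher has been captured. The two groups overlap on one example and count its label twice. Removing this small error can force the first group to travel arbitrarily far. We work with the standard two-layer network, without the affine term used by Anonymous (2027). Our contributions are:

1. **A complete trajectory from random initialisation.** For a six-point construction that attaches to general data, we identify the unique optimum and prove its capture, the later departure, and convergence to zero loss (Section 3).

2. **A proof that the motion after capture is arbitrary.** Training can follow any prescribed polygonal path of interpolating neurons, and its final norm can exceed the minimum by any factor (Theorem 7). The threshold in width is exactly two (Proposition 1).

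3. **A separation between early stopping and interpolation without noise.** On independent samples, training recovers the teacher and then converges to an interpolant of arbitrarily large risk (Theorem 8).

## 2 RETENTION OF A FUNCTION

### 2.1 The model and its flow

We study

$$f_\theta(x)=\sum_{j=1}^m a_j(w_j\cdot x)_+,\qquad L(\theta)=\tfrac12\sum_x\omega_x\big(f_\theta(x)-y_x\big)^2,$$

where $x$ runs over the distinct training inputs and $\omega_x>0$ is its empirical frequency. Write $h_p(x)=(p\cdot x)_+$, $\hat p=p/|p|$ and $\|f\|=\sup_{|x|\le1}|f(x)|$. The representation norm $\mathcal R(f)$ is the infimum of $\sum_j|a_j||w_j|$ over networks of any width that compute $f$. Thus $\|f\|\le\mathcal R(f)$ and $\|h_p-h_q\|\le|p-q|$.

Training follows Clarke gradient flow $\dot\theta\in-\partial L(\theta)$, and $f_t=f_{\theta(t)}$. Initially $|a_j|=|w_j|=\lambda$, with independent uniform directions and independent uniform signs $s_j=\operatorname{sign}a_j$. Solutions need not be unique, and our statements cover all of them. Differential relations are understood almost everywhere.

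Since $L$ is semialgebraic and locally Lipschitz, $\dot L=-|\dot\theta|^2$ (Davis et al., 2020). Solutions therefore exist for all time. A locally uniform limit of solutions is a solution (Filippov, 1988, §7).

The flow preserves $\rho_j:=|w_j|=|a_j|$ as an identity (Du et al., 2018). Put $\mu_x=\omega_x(y_x-f_t(x))$. Then

$$\dot w_j=s_j\rho_jG_j,\qquad \frac{d}{dt}\log\rho_j=s_jG_j\cdot\hat w_j,\qquad G_j=\sum_x\mu_x\vartheta_{jx}\,x, \tag{1}$$

where $\vartheta_{jx}\in[0,1]$ is a subgradient of the ReLU at $w_j\cdot x$. The fields $G_j$ are bounded because $L$ decreases. Hence signs are conserved and zero units remain zero. For two positive units, (1) gives

$$\frac{d}{dt}\Big(\rho_i\rho_j|\hat w_i-\hat w_j|^2\Big)=2\rho_i\rho_j\sum_x\mu_x(\vartheta_{ix}-\vartheta_{jx})(\hat w_i-\hat w_j)\cdot x. \tag{2}$$

Each summand is zero or has the sign of $\mu_x$.

### 2.2 Two cases in which retention holds

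A *cohort* is a set of positive units with a common direction. It computes $h_p$, where $p=\sum a_jw_j$ and $|p|=\sum\rho_j^2$. Following Azulay et al. (2021), we use the potential $\frac23|p|^{3/2}$, whose Bregman divergence is

$$D(q,p)=\tfrac23|q|^{3/2}+\tfrac13|p|^{3/2}-\frac{q\cdot p}{|p|^{1/2}}.$$

For $q\ne0$, its sublevel sets in $p$ shrink to $q$, and near $q$ it is comparable to $|p-q|^2$. If the units of a cohort share a field $G$, then

$$\dot p=|p|(I+\hat p\hat p^\top)G,\qquad \frac{d}{dt}\frac{p}{|p|^{1/2}}=|p|^{1/2}G,\qquad \frac{d}{dt}D(q,p)=|p|^{1/2}G\cdot(p-q). \tag{3}$$

The next statement adapts the argument of Vardi & Shamir (2021) to a trainable output weight.

**Proposition 1** (One unit retains the teacher)**.** *Let $m=1$ and $s_1=+1$. On any dataset labelled by $h_q$, the divergence $D(q,p(t))$ is nonincreasing.*

Indeed, $G\cdot(p-q)=-\sum_x\omega_x\vartheta_{1x}(h_p(x)-h_q(x))(p-q)\cdot x\le0$, because the ReLU is monotone.

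At any width, retention also holds once the loss falls below a threshold that depends on the dataset.

**Lemma 2** (Terminal retention)**.** *Fix the data, the width, $R>0$ and $\eta\in(0,1)$. There is $L_0>0$ such that every solution starting from $|\theta|\le R$ and $L\le L_0$ has length at most $\eta$ and converges to a point of zero loss.*

*Proof.* We use the nonsmooth Kurdyka–Łojasiewicz inequality (Bolte et al., 2007). There are $L_1>0$ and a continuous increasing $\psi$ on $[0,L_1]$, of class $C^1$ away from zero and with $\psi(0)=0$, such that $\psi'(L(\theta))|\xi|\ge1$ whenever $\xi\in\partial L(\theta)$, $|\theta|\le R+1$ and $0<L(\theta)\le L_1$. In this region $-\frac{d}{dt}\psi(L)\ge|\dot\theta|$. Choose $L_0\le L_1$ with $\psi(L_0)\le\eta$. The solution then has length at most $\eta$. A positive limiting loss would bound $|\dot\theta|$ from below, contradicting finite length. □

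## 3 CAPTURE FOLLOWED BY DISPLACEMENT

### 3.1 The construction and its unique optimum

Let $E$ be a Euclidean space containing linearly independent vectors $v,z,u,x_1,\dots,x_n$ with

$$z\cdot v=1,\qquad z\cdot x_i>0,\qquad v\cdot x_i\ne0,\qquad |u|\le1. \tag{H}$$

The $x_i$ are the given inputs, $v$ is their teacher, and $u$ will determine the displacement. Adjoin orthonormal vectors $e_1,e_2$ orthogonal to $E$. For small $\varepsilon>0$ define

$$c=e_1+\varepsilon z,\qquad b'=e_2-\varepsilon z,\qquad b=c+2b',\qquad \ell=z-e_1-\varepsilon u,$$

$$\kappa=\frac{\varepsilon}{1-\varepsilon^2|z|^2},\qquad v^*=v+3\kappa e_2.$$

The training inputs are the $x_i$ and the six points

$$M^2v,\qquad Mb,\qquad z,\qquad \ell,\qquad b',\qquad \tau c.$$

All labels are given by $h_{v^*}$, and the positive weights $\omega_x$ are arbitrary. We choose $\varepsilon$ small in terms of $v$ and $z$, then $M$ large, then $\tau$ small. The scale $\lambda$ is chosen last.

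Since $\kappa b\cdot c=\varepsilon=v^*\cdot c$ and $\kappa b\cdot b'=3\kappa-\varepsilon=v^*\cdot b'$, the data have the structure in Table 1.

| Inputs $x$ | Sign of $v\cdot x$ | Sign of $b\cdot x$ | Label |
|---|---|---|---|
| $\mathcal A=\{M^2v,z,\ell\}\cup\{x_i:v\cdot x_i>0\}$ | $+$ | $-$ | $v\cdot x$ |
| $\mathcal N=\{x_i:v\cdot x_i<0\}$ | $-$ | $-$ | $0$ |
| $\mathcal B=\{Mb,b'\}$ | $-$ | $+$ | $\kappa b\cdot x$ |
| $\tau c$ | $+$ | $+$ | $v\cdot x=\kappa b\cdot x$ |

Table 1: **Activation pattern.** The network $h_v+h_{\kappa b}$ fits every example except $\tau c$, whose label it counts twice.

**Lemma 3** (Unique optimum)**.** *For small $\varepsilon$, the function $h_{v^*}$ is the unique interpolant of minimum representation norm, and $\mathcal R_{\min}=|v^*|$.*

*Proof.* We have $v^*=v+3\kappa b'+3\kappa\varepsilon z$. Consider the dual feature

$$g(w)=(w\cdot v)_++3\kappa(w\cdot b')_++3\kappa\varepsilon(w\cdot z)_+.$$

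It is the largest inner product of $w$ with a partial sum of these three vectors. The full sum has squared norm $|v|^2+9\kappa^2$. The other sums containing $v$ have squared norms $|v|^2+k\varepsilon^2+O(\varepsilon^4)$ with $k\in\{0,3,6\}$. The remaining sums have norm $O(\varepsilon)$. Hence $0\le g\le|v^*|$ on the unit sphere, and the upper bound is attained only at $\hat v^*$.

Every interpolating network satisfies $\sum_ja_jg(w_j)=g(v^*)=|v^*|^2$. This gives the excess identity of Anonymous (2027) in the present model:

$$\sum_j|a_j||w_j|-|v^*|=\sum_j|a_j||w_j|\Big(1-\frac{s_jg(\hat w_j)}{|v^*|}\Big).$$

The slack in parentheses is nonnegative, and it is bounded away from zero outside each neighbourhood of $(s,\hat w)=(+1,\hat v^*)$. Interpolating representations whose costs tend to $|v^*|$ therefore converge to $h_{v^*}$. □

### 3.2 Training captures the optimal function

Call an initialisation *seeded* if it contains a positive unit with $w\cdot v>0$ and a positive unit with $w\cdot v<0<w\cdot b$. A unit is of the first kind with probability $1/4$. Since $b\cdot v<0$, it is of the second kind with probability at least $1/8$. For $m\ge2$, the initialisation is therefore seeded with probability at least

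$$\pi_m=\max\{1/16,\ 1-2(7/8)^m\}.$$

Let $V_A=\operatorname{span}(\mathcal A\cup\{c\})$ and $V_B=\operatorname{span}(b,b')$. For $q\in\{v,\kappa b\}$ let $K_q=\{p:D(q,p)\le D_0\}$. We fix $D_0>0$ so small that every $p\in K_q$ satisfies $|p-q|\le|q|/4$ and has the same strict signs on the data as $q$, for all $|u|\le1$. This choice does not depend on $M$ or $\tau$.

Constants $C$, and those in $O(\tau^k)$, are independent of $\tau$, $m$, $\lambda$ and time.

**Proposition 4** (Capture)**.** *Take $M$ large, independently of $u$, and then $\tau$ small. For seeded signs and directions and all sufficiently small $\lambda$, every solution has times $t_{\rm in}<t_{\rm out}$ with the following properties.*

*(i) On $[t_{\rm in},t_{\rm out}]$ we have $\|f_t-h_{v^*}\|\le6\varepsilon$. The length of this interval is at least a constant multiple of $\log(1/\lambda)$.*

*(ii) The states $\theta(t_{\rm out})$ are bounded as $\lambda\to0$. In each limit point, the nonzero units form two cohorts $A$ and $B$ with*

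$$p_A\in V_A,\qquad |p_A-v|=O(\tau^2),\qquad p_B\in V_B,\qquad D(\kappa b,p_B)\le D_0/2.$$

The point $M^2v$ recruits cohort $A$, which fits everything except $\mathcal B$. The point $Mb$ later recruits cohort $B$. Appendix A gives the proof, including control of all other units.

### 3.3 The overlap displaces the captured feature

Once $B$ fits $b$ and $b'$, linearity makes it supply the whole label at $c=b-2b'$. Cohort $A$ must then reduce $p_A\cdot c$ from $\varepsilon$ to zero while still fitting $z$ and $\ell$. The relation

$$\ell+c=(1+\varepsilon)z-\varepsilon u \tag{4}$$

turns this small correction into $(p_A-v)\cdot u=1$. The resulting displacement is at least $1/|u|$.

**Proposition 5** (Displacement)**.** *For small $\tau$, every solution starting from a state in Proposition 4(ii) keeps its two cohorts and converges to zero loss. Write $p=p_A$ and $U=(p-v)\cdot u$. Then:*

*(i) $U(0)=O(\tau)$, $U(\infty)=1$, and $U(t)\ge U(t')-O(\tau)$ whenever $t'\le t$.*

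*(ii) At all times $|p_B|\le3\varepsilon$, $|p\cdot e_1|\le2\varepsilon$, and $h_p(x)-y_x=O(\tau)$ on $\mathcal A\cup\mathcal N$.*

*(iii) The vector $p$ obeys (3) with a field $G\in V_A-\sum_{x\in\mathcal N}\omega_xh_p(x)\,x$.*

Appendix B gives the proof. We now return to positive initialisation scales.

**Corollary 6** (Persistence)**.** *For seeded signs and directions and all sufficiently small $\lambda$, every solution converges to zero loss. Moreover, for some curve $p$ as in Proposition 5,*

$$\|f_{t_{\rm out}+t}-h_{p(t)}\|\le4\varepsilon\qquad\text{for all }t\in[0,\infty].$$

*Proof.* Suppose this fails along a sequence of solutions with $\lambda\to0$. By (1), the shifted solutions $\theta(t_{\rm out}+\cdot)$ are uniformly bounded and Lipschitz on compact intervals. A subsequence converges locally uniformly to a solution covered by Proposition 5. That solution converges and its loss tends to zero. Applying Lemma 2 at a large fixed time shows that the subsequence converges uniformly on $[0,\infty)$, and that its late members converge to zero loss. The limiting network is $h_p+h_{p_B}$ with $|p_B|\le3\varepsilon$, a contradiction. □

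## 4 WHAT TRAINING CAN DO AFTER CAPTURE

### 4.1 Any path of interpolating neurons

For data $(x_i,y_i)$ in $\mathbb R^d\times\mathbb R$, let

$$\mathcal V=\{p\in\mathbb R^d:\ h_p(x_i)=y_i\text{ and }p\cdot x_i\ne0\text{ for all }i\}.$$

This set is convex. When it is nonempty and $n<d$, it is unbounded.

**Theorem 7** (Total loss of retention)**.** Assumptions. *Let $x_1,\dots,x_n\in\mathbb R^d$ be linearly independent and let $v\in\mathcal V$. Let $\gamma:[0,1]\to\mathcal V$ be a polygonal path with $K$ corners and $\gamma(0)=v$. Let $\eta\in(0,1)$.*

Conclusion. *Pad the inputs with $K+5$ zero coordinates. There is an extension $v^*$ of $v$, with $|v^*-v|\le\eta$, and there are $K+6$ further examples labelled by $h_{v^*}$, such that $h_{v^*}$ is the unique minimum-norm interpolant. For every width $m\ge2$, with probability at least $\pi_m$ over the initial signs and directions, every solution with sufficiently small $\lambda$ has the following properties.*

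*(i) Capture. We have $\|f_t-h_{v^*}\|\le\eta$ on an interval $[t_{\rm in},t_{\rm out}]$ whose length tends to infinity as $\lambda\to0$.*

*(ii) Prescribed motion. There is a continuous nondecreasing map $\sigma$ of $[t_{\rm in},\infty]$ onto $[0,1]$ such that*

$$|f_t(x)-h_{\gamma(\sigma(t))}(x)|\le\eta|x|\qquad\text{for all }x\in\mathbb R^d,\ t\in[t_{\rm in},\infty].$$

*(iii) Persistence. The parameters converge, $f_\infty$ interpolates all the data, and $\mathcal R(f_\infty)\ge\mathcal R_{\min}/\eta$.*

With $K=0$, six examples suffice to prescribe any endpoint in $\mathcal V$. With more corners, the predictions on $\mathbb R^d$ can leave the teacher and return to it any given number of times, while the training loss decreases throughout. The dataset does not depend on the width or the initialisation.

The proof, in Appendix C, uses $U$ as the path parameter. Each corner is produced by one example with label zero, which becomes active at a prescribed value of $U$ and deflects the cohort.

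### 4.2 Overfitting without label noise

The six points can also be fixed before the sample is drawn. Let $P$ be the law of $x=(\xi,1)\in\mathbb R^{d+1}$, where $\xi$ has a density and a finite second moment. Gaussian inputs with a bias coordinate are an example.

**Theorem 8** (Learning followed by forgetting)**.** *Let $v\in\mathbb R^{d+1}\setminus\{0\}$ and $\alpha,\eta\in(0,1)$. There are an extension $v^*\in\mathbb R^{d+5}$ of $v$, with $|v^*-v|\le\eta$, and a uniform distribution $P_6$ on six points, with the following property. Draw $n\le d$ independent inputs from $(1-\alpha)P+\alpha P_6$ and label them by $h_{v^*}$. For every $m\ge2$, with probability at least $\pi_m-\eta-6e^{-\alpha n/6}$, for every solution with sufficiently small $\lambda$:*

*(i) The unique minimum-norm interpolant is $h_{v^*}$.*

*(ii) We have $\|f_t-h_{v^*}\|\le\eta$ on a time interval whose length tends to infinity as $\lambda\to0$.*

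*(iii) Training converges to an interpolant with $\mathbb E_P\big(f_\infty(x)-h_{v^*}(x)\big)^2\ge1/\eta$.*

*Proof.* Adjoin orthonormal vectors $e_3,e_4$ to $\mathbb R^{d+1}$, and let $z_0$ be the bias direction. Put $v'=v+\frac\eta2e_3$ and $z=z_0+\zeta e_3+e_4$, with $\zeta$ chosen so that $z\cdot v'=1$. Let $\bar x=\mathbb E_Px$ and $u=\bar x/R$ for some $R\ge|\bar x|$.

Almost surely, $\bar x$ and any $d$ or fewer draws from $P$ are linearly independent, and no draw lies on the kink of $v$. Thus (H) holds for $v',z,u$ and these draws. Apply Section 3 with $\varepsilon\le\eta/10$, and let $P_6$ be uniform on its six points. All six occur in the sample except with probability $6e^{-\alpha n/6}$, and then every weight is at least $1/d$.

The choice of $M$ in Appendix A depends on the draws only through upper bounds on their norms and lower bounds on $|v\cdot x_i|$. The choice of $\tau$ in Appendices A and B also depends on a lower bound for the least singular value of $(v',z,u,x_1,x_2,\dots)$. For each number of draws up to $d$, fix a compact set of admissible configurations of probability at least $1-\eta$. These sets do not depend on $R$. We may therefore choose one $M$ for all of them, then $R$, and then one $\tau$.

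Lemma 3 and Proposition 4 give (i) and (ii). Since $U(\infty)=1$, we have $p(\infty)\cdot\bar x=R+v\cdot\bar x$. Corollary 6 and $h_p(x)\ge p\cdot x$ give

$$\mathbb E_P(f_\infty-h_{v^*})\ge R-(2|v|+4\varepsilon)\,\mathbb E_P|x|.$$

Taking $R$ large proves (iii). □

If $P$ has bounded support, all inputs lie in a ball whose radius is independent of $R$. Dividing them by this radius changes only the speed of training, and $R$ can be increased afterwards. The same separation therefore holds for inputs in the unit ball and a teacher of bounded norm. A number of samples independent of $d$ suffices for norm minimisation and for a suitable stopping time, whereas $d$ samples do not suffice for training to interpolation.

## 5 IMPLICATIONS FOR IMPLICIT BIAS ARGUMENTS

Theorem 7 rules out any bound on the final norm, or the final distance to the teacher, that depends only on the teacher's norm and the accuracy of capture. Adding uniqueness of the optimum, noiseless labels, a long plateau and convergence to zero loss does not restore such a bound. An argument based on capture must use further information about the data. In particular, the threshold in Lemma 2 cannot be replaced by a neighbourhood of the optimal function that is uniform over datasets.

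The failure also occurs with hidden biases. For small $\varepsilon$, all inputs of Section 3 have positive inner product with $z+2\varepsilon|z|^2e_2$. Multiplying an input and its label by $r>0$, and its weight by $r^{-2}$, leaves the loss unchanged. The inputs can thus be placed on an affine hyperplane at distance one from the origin, which gives a network with hidden biases on weighted data.

These are worst-case results. The added points have very different norms, and $\lambda$ is chosen after the data, with no explicit threshold claimed. We do not show that typical datasets behave this way, and we do not treat a trainable affine term.

## 6 RELATED WORK

**Retention.** The distinction between capture, retention and persistence, and the use of dual slack to measure excess norm, come from Anonymous (2027). Its theorem concerns a first exit from optimal feature directions. Theorem 7 starts from random initialisation, captures the entire optimal function, and controls the trajectory until interpolation.

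**Norm selection.** For orthogonal inputs, small initialisation selects a minimum-norm interpolant at large width (Boursier et al., 2022), and a norm within a constant factor at moderate width (Town et al., 2026). Vardi & Shamir (2021) prove a factor of two for a single neuron with fixed output weight, on all data where it converges to zero loss. Theorem 7 shows that no finite factor holds with two trainable hidden units. The closest result for wide students is that of Chistikov et al. (2023). On inputs correlated with a one-neuron teacher, they prove convergence to the teacher, even when it does not have minimum norm. In our construction the teacher has minimum norm and is abandoned. Other negative results concern matrix factorisation (Razin & Cohen, 2020; Li et al., 2021) and convergence to non-interpolating stationary points (Boursier & Flammarion, 2025).

**Forgetting and correct labels.** Montanari & Urbani (2025) describe feature unlearning through dynamical mean field theory. Imai et al. (2026) analyse decay of teacher alignment under a fast–slow ansatz. Lyu et al. (2024) obtain a late loss of accuracy using weight decay. Our setting has finite width, exact labels and no regularisation. That correctly labelled examples can harm learning is known from clean-label poisoning (Shafahi et al., 2018). Slutzky et al. (2024) prove that such examples can disrupt the implicit bias of state space models. Here the harm occurs after the optimum has been learned, and the subsequent path is prescribed.

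## 7 CONCLUSION

A single positive ReLU unit retains its teacher on every dataset. With two or more units, gradient flow can approach the unique optimal function, remain near it for an arbitrarily long time, and then follow any prescribed polygonal path of interpolating neurons. The displacement survives at zero loss, and its cost in norm and risk is unbounded. It remains to identify natural conditions on the data that prevent a small overlap between cohorts from being amplified in this way.

## A PROOF OF PROPOSITION 4

For a set $J$ of units, let $Q_J=\sum_{j\in J}\rho_j^2$ and let $f_J$ be their output, so that $\|f_J\|\le Q_J$. Asymptotic statements in $\lambda$ hold with all other parameters fixed, uniformly over solutions.

For $q\in\{v,\kappa b\}$ define the cap $\Omega_q=\{\hat w:\hat w\cdot\hat q\ge1-\delta\}$. Fix $\delta\le1/100$ so small that

$$\hat p\in\Omega_q\ \text{ and }\ (1-2\delta)|q|\le|p|\le|q|\quad\Longrightarrow\quad D(q,p)\le D_0/2. \tag{5}$$

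Every direction in $\Omega_q$ then has the same strict signs on the data as $q$. Let $V_q$ be the span of the inputs on which $q$ is positive. Thus $V_v=V_A$ and $V_{\kappa b}=V_B$.

**Lemma 9** (Recruitment)**.** *Let $\beta\in\{1,\frac12\}$. At time $t_0$, suppose that every unit of $J$ has $\rho_j=O(\lambda^\beta)$, and that some positive unit of $J$ has $w_j\cdot q>0$ and $\rho_j\ge\lambda^2$. On $[t_0,t_*]$ suppose that $Q_J\le|q|$ and, for $j\in J$,*

$$G_j=\Gamma(t)(\vartheta_j\hat q+\xi_j),\qquad \Gamma(t)\ge\Gamma_0>0,\qquad|\xi_j|\le\delta/2,$$

*where $\vartheta_j$ is a ReLU subgradient at $w_j\cdot q$ and $\Gamma_0$ is independent of $\lambda$. Then, for small $\lambda$:*

*(a) $t_*-t_0=O(\log(1/\lambda))$.*

*(b) At each time, every unit of $J$ either is positive with direction in $\Omega_q$, or has $\rho_j\le\lambda^{0.9\beta}$. Moreover, $\int_{t_0}^{t_*}Q_J\,dt\le|q|/\Gamma_0+o(1)$.*

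*(c) The units of $J$ with $\rho_j(t_*)\ge\lambda^{\beta/2}$ have directions at $t_*$ within $O(\lambda^{\beta/5})$ of each other and of $V_q$.*

*Proof.* Use the time $s=\int_{t_0}^t\Gamma$, and put $\phi=\hat w_j\cdot\hat q$. For a positive unit with $0<\phi\le1-\delta$, equation (1) gives

$$\frac{d\phi}{ds}\ge1-\phi^2-\delta/2\ge\delta/2.$$

Once $\phi>0$, the unit therefore enters $\Omega_q$ within $s$-time $2/\delta$ and stays there. Inside the cap, $d\log\rho_j/ds\ge1/2$. Applying this to the unit with $\rho_j\ge\lambda^2$ bounds the total $s$-time by $4\log(1/\lambda)+O(1)$. This proves (a).

Negative units, and positive units with $\phi\le0$, satisfy $d\log\rho_j/ds\le\delta/2$. The passage into the cap changes $\rho_j$ by a bounded factor. Hence negative units, and positive units up to their entry time, have $\rho_j=O(\lambda^{\beta-2\delta})$, which is at most $\lambda^{0.9\beta}$. After entry, $\frac{d}{dt}\rho_j^2\ge\Gamma_0\rho_j^2$. Integration and (a) give (b).

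Take two units as in (c). From the later of their entry times onwards, the quantity in (2) is constant. During this period both units grow, and the later one grows by a factor of at least $\lambda^{-0.4\beta}$. Thus $|\hat w_i-\hat w_j|^2\le4\lambda^{0.4\beta}$ at $t_*$. After entry we also have $G_j\in V_q$. The component of $w_j$ orthogonal to $V_q$ therefore stays at most $\lambda^{0.9\beta}$ in norm. □

**Recruitment of $A$.** Let $t_1$ be the first time that $\sum_j\rho_j^2=(1-\delta)|v|$. Before this time, the input $M^2v$ contributes $\Gamma\vartheta_j\hat v$ to $G_j$, where

$$\Gamma=\omega_{M^2v}M^4|v|\big(|v|^2-f_t(v)\big)\ge\omega_{M^2v}M^4\delta|v|^3.$$

The other inputs contribute $O(M^2)$, uniformly for $|u|\le1$ and $\tau\le1$. For large $M$, Lemma 9 applies to all units with $q=v$ and $\beta=1$. In particular, $t_1=O(\log(1/\lambda))$.

Let $A$ consist of the units with $\rho_j(t_1)\ge\lambda^{1/2}$, and from now on let $J$ be its complement. Put $p_A=\sum_{j\in A}a_jw_j$ and $D_A=D(v,p_A)$. Lemma 9 and (5) give $D_A(t_1)\le D_0/2$.

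**Stability of $A$.** Consider times $t_1\le t\le\log^2(1/\lambda)$, for as long as $p_A\in K_v$ and the directions in $A$ are within $\lambda^{1/6}$ of each other. These units all have the strict signs of $v$, so they share the field

$$G=\sum_{x\in\mathcal A\cup\{\tau c\}}\omega_x\big((v-p_A)\cdot x-f_J(x)\big)x.$$

By (1), each ratio $\rho_i/\rho_j$ changes by a factor $1+o(1)$. Also $Q_A=(1+o(1))|p_A|$, so each $\rho_j$ stays comparable to $\rho_j(t_1)$. By (2), the directions remain within $O(\lambda^{1/5})$ of each other, and the bound $\lambda^{1/6}$ is never reached. Since $G\in V_A$, they also remain within $O(\lambda^{1/5})$ of $V_A$.

It follows that $\dot p_A=\sum_{j\in A}\rho_j^2(I+\hat w_j\hat w_j^\top)G$ satisfies (3) up to an error $O(\lambda^{1/5})$. Because $v\in V_A$, there is a constant $k_\tau>0$ such that

$$\dot D_A\le-k_\tau D_A+C\sqrt{D_A}\sum_{x\in\mathcal A\cup\{\tau c\}}|f_J(x)||x|+O(\lambda^{1/5}). \tag{6}$$

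On any interval after $t_1$ of length independent of $\lambda$, the units in $J$ have $\rho_j=O(\lambda^{1/2})$. By (6), there is therefore a time $t_{\rm in}=t_1+T$, with $T$ independent of $\lambda$, such that $p_A$ stays in $K_v$ until then and $D_A(t_{\rm in})\le\tau^4$.

**Survival of the second seed.** On $[0,t_{\rm in}]$, every unit is either inactive on $b$ or of size $o(1)$. Hence $f_t(b)=o(1)$. A positive unit with $w\cdot v<0<w\cdot b$ has field

$$\omega_{Mb}M^2\big(\kappa|b|^2-o(1)\big)b+O(1),$$

where the last term is bounded independently of $M$. For large $M$, this field has negative inner product with $v$ and positive inner product with $b$. Both inequalities persist, and $w\cdot b$ increases. The second seed thus belongs to $J$ and has $\rho_j(t_{\rm in})\ge\lambda^2$.

**Recruitment of $B$.** Let $t_{\rm out}$ be the first time after $t_{\rm in}$ at which one of the following holds:

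$$Q_J=(1-\delta)\kappa|b|,\qquad D_A=\tau^2,\qquad \max_{x\in\mathcal A\cup\mathcal N}|f_J(x)|=\tau,\qquad t=\log^2(1/\lambda).$$

Until then $A$ is inactive on $b$. The input $Mb$ contributes $\Gamma\vartheta_j\hat b$ to $G_j$, with $\Gamma\ge\omega_{Mb}M^2\delta\kappa|b|^3$. The contribution of $b'$ is bounded independently of $M$. The remaining inputs contribute $O(\tau)$. For large $M$ and then small $\tau$, Lemma 9 applies to $J$ with $q=\kappa b$ and $\beta=\frac12$.

Part (a) excludes the fourth stopping condition. Part (b) and Table 1 give $f_J=O(\lambda^{0.9})$ on $\mathcal A\cup\mathcal N$, which excludes the third. Inequality (6) now yields

$$\dot D_A\le C\tau^2Q_J\sqrt{D_A}+O(\lambda^{1/5}).$$

Integrating and using (b), we obtain $\sup D_A\le\tau^4+C\tau^2\sqrt{\sup D_A}+o(1)$. Thus $D_A=O(\tau^4)$, which excludes the second condition.

Consequently $Q_J(t_{\rm out})=(1-\delta)\kappa|b|$. Since $Q_J(t_{\rm in})=O(\lambda)$ and growth rates are bounded, $t_{\rm out}-t_{\rm in}$ is at least a constant multiple of $\log(1/\lambda)$. On this interval,

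$$\|f_t-h_{v^*}\|\le\kappa|b|+3\kappa+O(\tau^2)+o(1)\le6\varepsilon,$$

because $|b|^2=5+\varepsilon^2|z|^2$. This proves (i).

Let $B$ consist of the units in $J$ with $\rho_j(t_{\rm out})\ge\lambda^{1/4}$. Units outside $A\cup B$ vanish in the limit. The estimates on $A$, together with Lemma 9(c) and (5), give (ii). □

## B PROOF OF PROPOSITION 5

**Reduced dynamics.** Consider the open region in which $p=p_A$ is positive on $\mathcal A\cup\{c\}$ and negative on $\mathcal B$, and $p_B$ has the strict signs of $b$. It contains the initial state. In this region only inputs in $\mathcal N$ can contribute to (2) within a cohort. They have $\mu_x\le0$, since all nonzero units are positive. The cohorts therefore stay aligned. If $p\cdot x=0$ for some $x\in\mathcal N$, then $\mu_x=0$, so the choice of subgradient has no effect.

Put

$$X=p\cdot c,\qquad L_A(p)=\tfrac12\sum_{x\in\mathcal A\cup\mathcal N}\omega_x\big(h_p(x)-y_x\big)^2.$$

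Both cohorts obey (3), with fields

$$G_A=-\nabla L_A(p)-\nu c,\qquad G_B=-\sum_{x\in\mathcal B}\omega_x\big((p_B-\kappa b)\cdot x\big)x-\nu c,$$

where

$$\nu=\omega_{\tau c}\tau^2\big(X+(p_B-\kappa b)\cdot c\big).$$

Hence $p\cdot e_2=0$ and $p_B\in V_B$ are preserved. Define

$$F_A=\sqrt{L_A(p)},\qquad F_B=\sqrt{D(\kappa b,p_B)},\qquad F=F_A+F_B.$$

By (H), the family $\mathcal A\cup\mathcal N\cup\{c\}$ is linearly independent. Thus $|\nabla L_A|$ is comparable to $F_A$, and $|G_A|$ is comparable to $F_A+|\nu|$.

Suppose that $p_B\in K_{\kappa b}$. Since $\mathcal B$ spans $V_B$, we have $|G_B|\ge F_B/C-C|\nu|$, and (3) gives

$$\dot F_B\le-F_B/C+C|\nu|. \tag{7}$$

Also $L=F_A^2+O(F_B^2)+\nu^2/(2\omega_{\tau c}\tau^2)$. If in addition $|p|\ge|v|/2$, it follows that

$$|\dot\theta|^2\ge|p||G_A|^2+|p_B||G_B|^2\ge\tau^2L/C. \tag{8}$$

The constant in (8) does not require an upper bound on $|p|$.

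**Relaxation of $B$.** While $p\in K_v$ and $p_B\in K_{\kappa b}$, we have $\nu=O(\tau^2)$. Since $\nabla L_A(p)\cdot(p-v)\ge0$, equation (3) gives $\frac{d}{dt}\sqrt{D(v,p)}\le C\tau^2$. Together with (7), this keeps both cohorts in these sets until a time $T_0=C\log(1/\tau)$ at which $F_B=O(\tau^2)$. Throughout $[0,T_0]$,

$$|p-v|=O\big(\tau^2\log(1/\tau)\big).$$

At $T_0$, both $F$ and $|X-\varepsilon|$ are of this order, and $L\le C\tau^2$.

**The slow motion.** On any interval starting at $T_0$ on which (8) holds, the identity $\dot L=-|\dot\theta|^2$ bounds the length of the trajectory by $C\sqrt{L(T_0)}/\tau\le C$. Since $|\theta|^2=2(|p|+|p_B|)$, this bounds $|p|$ independently of $\tau$.

We claim that for all $t\ge T_0$,

$$0<X<\tfrac32\varepsilon,\qquad F<\tau^{3/2}X. \tag{9}$$

Consider the maximal interval on which (9) holds. Smallness of $F$ keeps $p$ strictly positive on $\mathcal A$, keeps $|p|\ge|v|/2$, and keeps $p_B$ in $K_{\kappa b}$. Moreover,

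$$p\cdot b'=-\varepsilon\,p\cdot z=-\varepsilon+O(F),\qquad p\cdot b=X+2p\cdot b'\le-\tfrac12\varepsilon+O(F).$$

The reduced dynamics, (8) and the bound on $|p|$ are therefore valid on this interval.

By (3), $\dot L_A\le-|\nabla L_A|^2/C+C|\nabla L_A||\nu|$, so (7) also holds for $F_A$. Since $|\nu|\le C\tau^2X$, we obtain

$$|\dot X|\le C(F+|\nu|)\le C\tau^{3/2}X,\qquad \frac{d}{dt}\frac FX\le-\frac1C\,\frac FX+C\tau^2.$$

The first inequality prevents $X$ from vanishing in finite time. The second keeps $F/X=O(\tau^2\log(1/\tau))$. Finally, (9) gives

$$L=\tfrac12\omega_{\tau c}\tau^2X^2\big(1+O(\tau)\big).$$

As $L$ decreases,

$$X(t)\le\big(1+O(\tau)\big)X(t')\qquad(T_0\le t'\le t). \tag{10}$$

In particular $X\le\varepsilon+O(\tau)$. No boundary of (9) can be reached, which proves the claim.

**The endpoint.** By (8), the loss tends to zero and the trajectory has finite length. Hence $F\to0$ and $X\to0$. Taking the inner product of (4) with $p-v$ gives

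$$U=1-X/\varepsilon+O(F_A).$$

Together with (10) and the estimate on $[0,T_0]$, this proves (i). Part (ii) follows from $p_B\in K_{\kappa b}$, $F_A=O(\tau)$ and $p\cdot e_1=X-\varepsilon\,p\cdot z$. Part (iii) is the formula for $G_A$. □

## C PROOF OF THEOREM 7

**Lifting the path.** Write

$$\gamma(\sigma)=v+\sigma d_0+\sum_{k=1}^K(\sigma-\sigma_k)_+d_k,\qquad0<\sigma_1<\dots<\sigma_K<1.$$

Each $d_k$ is orthogonal to every $x_i$ with $y_i>0$. Choose $z_0\in\mathbb R^d$ with $z_0\cdot x_i=1$ for all $i$. In the orthogonal sum $E=\mathbb R^d\oplus\operatorname{span}(e_3,e_4)\oplus\mathbb R^{K+1}$, put

$$v'=v+\tfrac\eta2e_3,\qquad z=z_0+\zeta e_3+e_4,$$

with $\zeta$ chosen so that $z\cdot v'=1$. Add multiples of $e_3$ and $e_4$ to each $d_k$ to obtain $\tilde d_k$ orthogonal to $v'$ and $z$.

Fix $R_1\ge1$ with $R_1^2$ larger than the operator norm of the Gram matrix of the $\tilde d_k$. For $R\ge R_1$, the matrix $\operatorname{diag}(R^2,R_1^2,\dots,R_1^2)$ minus that Gram matrix is positive definite. It is therefore the Gram matrix of a basis $o_0,\dots,o_K$ of $\mathbb R^{K+1}$.

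The vectors $\Delta_k=\tilde d_k+o_k$ are pairwise orthogonal, with $|\Delta_0|=R$ and $|\Delta_k|=R_1$ for $k\ge1$. They are also orthogonal to

$$S=\operatorname{span}\big(\{v',z\}\cup\{x_i:y_i>0\}\big).$$

Let $u_k=\Delta_k/|\Delta_k|^2$. Choose $\chi\in\operatorname{span}(v',z)$ with $\chi\cdot v'=1$ and $\chi\cdot z=-1$, and define

$$r_k=u_0-u_k-\sigma_k\chi\qquad(1\le k\le K).$$

Then $v'\cdot r_k=-\sigma_k<0$ and $z\cdot r_k=\sigma_k>0$. The added coordinates make $v',z,u_0$, the $x_i$ and the $r_k$ linearly independent. Thus (H) holds with teacher $v'$, with $u=u_0$, and with the $r_k$ included among the given inputs.

Apply Section 3 with $\varepsilon\le\eta/10$. This uses $K+5$ new coordinates and $K+6$ new examples, and $|v^*-v|\le\eta$. Lemma 3 gives uniqueness of the optimum, and Proposition 4 gives (i). By Corollary 6 and $U(\infty)=1$,

$$\mathcal R(f_\infty)\ge|p(\infty)|-4\varepsilon\ge R-|v'|-4\varepsilon.$$

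This gives (iii) for large $R$.

**Following the corners.** We choose $\tau$ after $R$, so small that all $O(\tau)$ errors below are at most $1/R$. Constants in $O(1)$ and $O(1/R)$ are independent of $R$.

Put $U_k=p\cdot u_k$, so that $U_0=U$. Since $p(0)\in V_A=S\oplus\mathbb R\Delta_0\oplus\mathbb Re_1$, we have $U_k(0)=0$ for $k\ge1$. Work up to the first time that $U_k=2$ for some $k\ge1$, or that $p\cdot x_i=0$ for an original input with $y_i=0$.

By Proposition 5(iii), $p$ stays in $S\oplus\operatorname{span}(\Delta_0,\dots,\Delta_K)\oplus\mathbb Re_1$. Proposition 5(ii) then gives

$$p=v'+\sum_{k=0}^KU_k\Delta_k+(p\cdot e_1)e_1+O(\tau),\qquad p\cdot r_k=U-U_k-\sigma_k+O(\tau). \tag{11}$$

In particular, $|p|=RU+O(1)$. For $k\ge1$, equation (3) gives

$$\frac{d}{dt}\frac{U_k}{|p|^{1/2}}=|p|^{1/2}\,\omega_{r_k}|u_k|^2\,(p\cdot r_k)_+. \tag{12}$$

Thus $U_k\ge0$. Since $(p\cdot r_k)_+=O(\tau)$, we obtain $U_k\ge(U-\sigma_k)_+-O(\tau)$.

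For the upper bound, suppose $U_k(t)>0$. Let $t'\le t$ be the last time at which $p\cdot r_k\ge0$, which exists by (12). Then

$$0\le U_k(t')\le U(t')-\sigma_k+O(\tau).$$

By Proposition 5(i), both $U(t')$ and $U(t)$ lie in $[\sigma_1/2,2]$. The quotient in (12) is constant on $[t',t]$, so

$$U_k(t)=U_k(t')\sqrt{\frac{|p(t)|}{|p(t')|}}\le\big(U(t')-\sigma_k\big)\sqrt{\frac{U(t)}{U(t')}}+O(1/R)\le U(t)-\sigma_k+O(1/R).$$

The last step uses $U(t')\le U(t)+O(\tau)$ and the fact that $(s-\sigma_k)/\sqrt s$ increases with $s>0$. We have shown that

$$U_k=(U-\sigma_k)_++O(1/R). \tag{13}$$

**The time change.** Let $\bar U$ be the running maximum of $U$. Set $\sigma=0$ on $[t_{\rm in},t_{\rm out}]$, and

$$\sigma(t_{\rm out}+t)=\frac{\bar U(t)-U(0)}{\bar U(\infty)-U(0)}.$$

This map is continuous, nondecreasing and onto $[0,1]$. By Proposition 5(i), it differs from $U(t)$ by $O(\tau)$. Equations (11) and (13) show that the projection of $p(t)$ onto $\mathbb R^d$ is

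$$\gamma\big(\sigma(t_{\rm out}+t)\big)+O(1/R).$$

Each original input with label zero is uniformly inactive along the compact path $\gamma$. For large $R$, neither stopping condition can therefore occur, and the estimate holds for all time. Part (i) gives (ii) on $[t_{\rm in},t_{\rm out}]$. Afterwards, Corollary 6 gives (ii) with error $4\varepsilon+O(1/R)\le\eta$. □
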